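# On the limits of automatic bias reduction for extreme expectile estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Automatic bias-reduced estimators of extreme expectiles rely on standard estimators of two second-order parameters $(\rho,b)$, calculated from the $\kappa_n$ largest of $n$ observations. The default $\kappa_n=\lfloor n^{0.999}\rfloor$ retains 993 observations out of 1,000. We show that if $\kappa_n/n\to1$, these estimators converge to constants unrelated to the right tail, namely $(-0.7095\ldots,1)$ or $(-2.30\ldots,1)$ depending on the variant. This holds for positive stationary ergodic data that come arbitrarily close to zero, under a logarithmic moment condition. We then prove lower bounds for the expectile estimators of Girard, Stupfler and Usseglio-Carleve, for positive independent Hall-Welsh data with tail index $\gamma$ and $|\rho|\le\gamma<1/2$. In the above regime, they remove a vanishing fraction of the bias and converge polynomially more slowly than a well-tuned uncorrected estimator. For Burr and Generalised Pareto distributions and any $\kappa_n\ge\sqrt n$, their centred Gaussian limit holds if and only if $\kappa_n=o(n/(\log n)^{1/|\rho|})$. Over the whole class, every choice $\sqrt n\le\kappa_n=o(n)$, including the default, can lose any prescribed factor $n^{o(1)}$ along a subsequence, and loses no more. A two-level modification removes this loss.

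**Keywords:** Bias reduction, Expectiles, Heavy tails, Lower bounds, Second-order parameter, Threshold selection.

## 1 Introduction

The expectile $\xi_\beta$ of an integrable random variable $Y$ (Newey and Powell, 1987) solves

$$\beta\,\mathbb E(Y-\xi_\beta)_+=(1-\beta)\,\mathbb E(\xi_\beta-Y)_+.$$

When $Y$ is heavy-tailed and $\beta$ is close to 1, it is estimated by extrapolating from the $k$ largest observations (Daouia et al., 2018). The bias of this extrapolation depends on two second-order parameters, $\rho<0$ and $b\ne0$. Girard, Stupfler and Usseglio-Carleve (2022), hereafter GSU, use estimates $(\bar\rho,\bar b)$ both to correct the bias and to select $k$. Their limit theorems concern a deterministic $k$, and assume that $\bar b$ is consistent and $(\bar\rho-\rho)\log n=o_{\mathbb P}(1)$.

The estimators of $\rho$ and $b$ are those of Fraga Alves et al. (2003) and Gomes and Martins (2002). They are calculated at a level $\kappa_n$ much larger than $k$, as in Caeiro et al. (2005). This remains standard practice, see Henriques-Rodrigues et al. (2026). The theory in these papers takes $\kappa_n/n\to0$ and gives sufficient conditions for the correction to work, with third-order assumptions to control the rate of $\bar\rho$. Known lower bounds have a different target. They concern the minimax and adaptive rates for the tail index (Hall and Welsh, 1984; Carpentier and Kim, 2015), or the cost of an unknown $\rho$ in a local experiment (arXiv:2612.08077).

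We determine how far the automatic procedure can go, in three steps. First, we show that when nearly the whole sample is used and the data approach zero, the second-order estimators have universal limits. These limits account closely for the Generalised Pareto simulation results of GSU. Second, for Burr distributions with $|\rho|\le1/2$, we prove that the population version of $|\bar\rho|$ is too large at every threshold. This gives a lower bound on the error, and a necessary and sufficient condition on $\kappa_n$. Third, we show that no intermediate choice $\kappa_n\ge\sqrt n$ is adequate under the second-order condition alone.

These bounds apply to the GSU procedure and its retunings, not to arbitrary estimators. They do not contradict the two theorems of GSU. They do show that the assumption on $\bar\rho$, said in their Appendix A to be met by the default estimator, can fail within their model.

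Section 2 recalls the procedure, Section 3 states the results, and Section 4 compares them with published simulations. Proofs are in the Appendix.

## 2 State of the art on automatic bias reduction

Write $r=-\rho$, let $Q(u)$ be the quantile of $Y$ at level $1-u$, and let $\beta_n=1-p_n$ be the target level. We use the following condition.

$(\mathcal H)$ The data are independent copies of a positive variable $Y$ such that

$$\log Q(u)=\log C-\gamma\log u+\gamma\psi(u),\qquad \psi(u)\sim-\frac br\,u^r\ \text{ as }u\downarrow0,$$

where $C>0$, $b\ne0$ and $0<r\le\gamma<1/2$. Moreover, $np_n=O(1)$ and $\log(1/p_n)=O(\log n)$.

The expansion is the condition $\mathcal C_2(\gamma,\rho,A)$ of GSU with $A(t)=b\gamma t^\rho$. The range $r\le\gamma<1/2$ is exactly where all their results cover the optimal order $k\asymp n^{2r/(1+2r)}$, because they need $\sqrt k/Q(k/n)$ to be bounded. With such a $k$, the *uncorrected* estimators have relative error $O_{\mathbb P}(v_n)$ (GSU, Equation (9)), where

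$$v_n=n^{-r/(1+2r)}\log n.$$

**Second-order parameters** Let $\kappa=\kappa_n\le n-1$, $X_i=\log(Y_{n-i+1,n}/Y_{n-\kappa,n})$ and $M_j=\kappa^{-1}\sum_{i\le\kappa}X_i^j$. Put

$$\lambda=\log\frac{2M_1^2}{M_2},\quad \mu=\log\frac{3M_2^2}{2M_1M_3},\quad T_0=\frac{3\lambda}{\lambda+2\mu},\quad T_1=\frac{e^{\lambda/2}-1}{1-e^{-(\lambda+2\mu)/6}}.\tag{1}$$

For $\tau\in\{0,1\}$, the estimator of Fraga Alves et al. (2003) is $-\hat r$, where

$$\hat r=\phi(T_\tau),\qquad \phi(T)=|3(T-1)/(T-3)|.$$

Note that $\phi(T_0)=|\lambda/\mu-1|$. The estimator of Gomes and Martins (2002) is

$$\hat b=(n/\kappa)^{\hat r}\,\hat a_\kappa,\qquad \hat a_\kappa=\frac{wD(0)-D(\hat r)}{wD(\hat r)-D(2\hat r)},$$

where $w=\kappa^{-1}\sum_{i\le\kappa}(i/\kappa)^{\hat r}$ and, after summation by parts,

$$D(s)=\sum_{i=1}^\kappa\left[\left(\frac i\kappa\right)^{1+s}-\left(\frac{i-1}\kappa\right)^{1+s}\right]X_i.\tag{2}$$

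**Tail index** Let $(\bar r,\bar b)$ be estimates of $(r,b)$. GSU propose a Hill-based method (H) and an expectile-based method (E), with bias and variance constants

$$\theta_{\rm H}(s)=\frac1{1+s},\quad\sigma_{\rm H}^2=\gamma^2,\qquad\theta_{\rm E}(s)=\frac{(1-\gamma)(\gamma^{-1}-1)^s}{1-\gamma+s},\quad\sigma_{\rm E}^2=\frac{\gamma^3(1-\gamma)}{1-2\gamma}.$$

Dropping the subscripts, both select

$$k=\hat k=\left\lfloor\left(\frac{\sigma^2n^{2\bar r}}{2\bar r\gamma^2\theta(\bar r)^2\bar b^2}\right)^{1/(1+2\bar r)}\right\rfloor.\tag{3}$$

Let $H_k$ be the Hill estimator, $\hat\xi$ the sample expectile of level $1-k/n$, $N$ the number of observations above $\hat\xi$, and $\bar Y$ the sample mean. The two estimators of $\gamma$ are

$$\bar\gamma_{\rm H}=H_k\left(1-\frac{\bar b(k/n)^{\bar r}}{1+\bar r}\right),\quad \bar\gamma_{\rm E}=\left(1+\frac N{kR}\right)^{-1},\quad\text{with } R=\frac{1-\bar Y/\hat\xi}{1-2k/n}\left(1+\frac{\bar b(N/n)^{\bar r}}{1-\bar\gamma+\bar r}\right)^{-1}.$$

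In the calculation of $\bar\gamma_{\rm E}$, the bias-reduced Hill estimator serves as a pilot value of $\gamma$ in (3) and in $R$, and $\hat k$ is capped at $\lfloor n/2\rfloor-1$.

**Extreme expectile** With $\bar\gamma$ equal to $\bar\gamma_{\rm H}$ or $\bar\gamma_{\rm E}$, set $\hat\xi^\star=(k/np_n)^{\bar\gamma}\hat\xi$ and

$$B=\frac{\bar b\bar\gamma}{\bar r}\left[(k/n)^{\bar r}-p_n^{\bar r}\right],\qquad R^\star=\frac{1-\bar Y/\hat\xi^\star}{1-2p_n}\left(1+\frac{\bar b[(\bar\gamma^{-1}-1)p_n]^{\bar r}}{1-\bar\gamma+\bar r}\right)^{-1},$$

$$\Lambda(x,u)=x^{-\bar\gamma}\left(1+\frac{\bar b\bar\gamma u^{\bar r}}{\bar r}\left\{1-[(\bar\gamma^{-1}-1)x]^{\bar r}\right\}\right).$$

The direct and indirect bias-reduced estimators are

$$\hat\xi^\star(1+B)\frac{\Lambda(R^\star,p_n)}{\Lambda(R,k/n)}\quad\text{and}\quad\left(\frac{k}{np_n(\bar\gamma^{-1}-1)}\right)^{\bar\gamma}Y_{n-k,n}\,(1+B)\,\Lambda(R^\star,p_n).$$

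Below, $\bar\xi_n$ is any of these four estimators (direct or indirect, H or E). Unless stated otherwise, $(\bar r,\bar b)=(\hat r,\hat b)$ with a fixed $\tau\in\{0,1\}$.

## 3 Lower bounds for automatic bias reduction

### 3.1 Rationale: the fraction of the bias that is removed

Define the standardised error, and the ratio of the estimated bias to the true bias:

$$\mathcal E_n=\frac{\sqrt{\hat k}}{\sigma\log(\hat k/np_n)}\left(\frac{\bar\xi_n}{\xi_{\beta_n}}-1\right),\qquad\Phi_n=\frac{\theta(\bar r)\,\bar b\,(\hat k/n)^{\bar r}}{\theta(r)\,b\,(\hat k/n)^r}.$$

The intended behaviour is that $\Phi_n\to1$ and $\mathcal E_n$ is asymptotically standard Gaussian. Our starting point is an expansion that does not need $(\bar r,\bar b)$ to be consistent. We write $A_n\asymp_{\mathbb P}B_n$ when $A_n/B_n$ and $B_n/A_n$ are both $O_{\mathbb P}(1)$.

**Proposition 1.** *Assume $(\mathcal H)$. Let $\bar r,\bar b$ be any functions of the order statistics such that $\bar r\xrightarrow{\mathbb P}s\in(0,\infty)$ and $\log|\bar b|=o_{\mathbb P}(\log n)$. Then $\hat k=n^{2s/(1+2s)+o_{\mathbb P}(1)}$ and*

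$$\mathcal E_n=\frac{\operatorname{sgn}\bar b}{\sqrt{2s}}\left(\frac{1+o_{\mathbb P}(1)}{\Phi_n}-1\right)+Z_n,\qquad Z_n=O_{\mathbb P}(\sqrt{\log\log n}).\tag{4}$$

*If $\hat k/k_n\xrightarrow{\mathbb P}1$ for a deterministic sequence $k_n$, then $Z_n\xrightarrow{d}\mathcal N(0,1)$. If $\Phi_n(1+|Z_n|)\xrightarrow{\mathbb P}0$, then*

$$|\bar\xi_n/\xi_{\beta_n}-1|\asymp_{\mathbb P}v_n\,|\Phi_n|^{-2r/(1+2r)}.\tag{5}$$

Underestimating the bias therefore costs twice. Little of it is removed, and rule (3) moves $\hat k$ to a level where it is larger. By (5), the result is then worse than a well-tuned uncorrected estimator.

### 3.2 Universal limits of the second-order estimators

Let $r_\tau^*$ be the value of $\phi(T_\tau)$ at $\lambda=\log2$ and $\mu=\log(3/2)$:

$$r_0^*=\frac{\log(4/3)}{\log(3/2)}=0.7095\ldots,\qquad r_1^*=\phi\left(\frac{1-2^{-1/2}}{2^{-1/2}-6^{-1/3}}\right)=2.30\ldots$$

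**Theorem 1.** *(i) For every positive sample on which $\hat r$ is defined,*

$$\hat r\ge r_0^*-\frac{\log(1+\mathrm{cv}^2)}{\log(3/2)},\qquad\text{where }\mathrm{cv}^2=\frac{M_2}{M_1^2}-1.$$

*(ii) Let $(Y_t)$ be positive, stationary and ergodic, with $\mathbb E(\log_+Y)^3<\infty$ and $\mathbb P(Y<\varepsilon)>0$ for all $\varepsilon>0$. If $\kappa_n/n\to1$, then $(\hat r,\hat b)\to(r_\tau^*,1)$ almost surely.*

The mechanism is that a threshold close to zero adds the same large constant to every log-excess, which hides their shape. Part (ii) applies equally to a Pareto right tail, an exponential tail and a bounded variable. Part (i) is a finite-sample check: if $\mathrm{cv}^2\le0.08$, the estimate of $\rho$ cannot exceed $-1/2$.

**Theorem 2.** *Assume $(\mathcal H)$, and that $\mathbb P(Y<\varepsilon)>0$ for all $\varepsilon>0$. If $\kappa_n/n\to1$, then*

$$|\Phi_n|=n^{-(r_\tau^*-r)/(1+2r_\tau^*)+o_{\mathbb P}(1)}\quad\text{and}\quad|\bar\xi_n/\xi_{\beta_n}-1|=n^{-r/(1+2r_\tau^*)+o_{\mathbb P}(1)}.$$

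Since $r<1/2<r^*_\tau$, this rate is always polynomially slower than $v_n$. For $r=0.1$ and $\tau=0$, it is the rate that the uncorrected estimator achieves with about $\sqrt n$ observations.

The default $\kappa_n=\lfloor n^{0.999}\rfloor$ has $\kappa_n/n\to0$, so Theorem 2 does not describe its limit. However, $\kappa_n/n>0.97$ for $10^2\le n\le10^{13}$, which is why the regime is relevant. The next results cover the default itself.

### 3.3 The exact range of valid levels for Burr distributions

Consider the Burr distribution $Q(u)=C(u^{-r}-1)^{\gamma/r}$, for which $b=1$. The Generalised Pareto distribution is the case $r=\gamma$. Let $r_\tau(u)$ be the population version of $\hat r$ at the threshold $Q(u)$, obtained by replacing $M_j$ with

$$m_j(u)=\int_0^1\left[\log\frac{Q(uv)}{Q(u)}\right]^jdv.$$

One might hope that some fixed sample fraction $u$ gives $r_\tau(u)=r$. None does.

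**Theorem 3.** *For a Burr distribution with $0<r\le1/2$,*

$$r<r_0(u)\le r_1(u)<\infty\qquad\text{for all }u\in(0,1).$$

*Moreover, $r_\tau(u)\to r_\tau^*$ as $u\uparrow1$, and $r_\tau(u)-r\sim K_\tau u^r$ as $u\downarrow0$, where*

$$K_\tau=\frac{(2+r)^2}{2(1+r)^2}-\frac{2(1+r)^4}{(1+2r)^3}+\tau\,\frac{r(3+r)(3+2r)}{12(1+r)^2}>0.$$

The expansion as $u\downarrow0$ is an instance of the third-order bias studied by Fraga Alves et al. (2003). The new point is the inequality at every threshold. By continuity, it implies that

$$d_n:=\frac{r_\tau(\kappa_n/n)-r}{1+2r_\tau(\kappa_n/n)}\log n\ \asymp\ \left(\frac{\kappa_n}n\right)^r\log n,\tag{6}$$

with constants depending only on $r$.

**Theorem 4.** *Assume $(\mathcal H)$ for a Burr distribution, and let $\sqrt n\le\kappa_n\le n-1$.*

*(i) If $d_n\to d<\infty$, then $\Phi_n\xrightarrow{\mathbb P}e^{-d}$ and $\mathcal E_n\xrightarrow{d}\mathcal N\big((e^d-1)/\sqrt{2r},\,1\big)$.*

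*(ii) If $d_n\to\infty$, then $\Phi_n=e^{-d_n(1+o_{\mathbb P}(1))}$, $\mathcal E_n\xrightarrow{\mathbb P}+\infty$ and*

$$|\bar\xi_n/\xi_{\beta_n}-1|=v_n\exp\left(\frac{2r}{1+2r}\,d_n(1+o_{\mathbb P}(1))\right).$$

*In particular, $\mathcal E_n\xrightarrow{d}\mathcal N(0,1)$ if and only if $\kappa_n=o(n/(\log n)^{1/r})$.*

Sufficiency is what one expects from Caeiro et al. (2005) and GSU. The theorem shows that their requirement $(\bar\rho-\rho)\log n=o_{\mathbb P}(1)$ cannot be relaxed here, and it gives the cost of violating it. Any level of order $n/\log\log n$, for example, falls under (ii). The default falls under (i) with $d=0$, but the quantity $n^{-0.001r}\log n$ in (6) keeps increasing until $n=e^{1000/r}>10^{868}$.

### 3.4 The whole Hall-Welsh class

Without third-order information, even the optimal rate is lost.

**Theorem 5.** *Let $\sqrt n\le\kappa_n=o(n)$.*

*(i) Under $(\mathcal H)$, $\bar\xi_n/\xi_{\beta_n}-1=O_{\mathbb P}(n^\delta v_n)$ for every $\delta>0$.*

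*(ii) Let $\gamma,r,b,p_n$ be as in $(\mathcal H)$, and let $0<\varepsilon_n\to0$. There are a distribution satisfying $(\mathcal H)$ with these parameters and a subsequence along which, for both values of $\tau$,*

$$\mathbb P\left(|\Phi_n|\le n^{-\varepsilon_n}\ \text{ and }\ |\bar\xi_n/\xi_{\beta_n}-1|\ge n^{\varepsilon_n}v_n\right)\to1.$$

The implementation of GSU chooses $\tau\in\{0,1\}$ from the data. This does not avoid the lower bounds of Theorems 2, 4(ii) and 5(ii), because the smaller of the two bounds holds whichever value is chosen.

The loss comes from reading $\rho$ off a single level. It disappears if two levels a power of $n$ apart are compared, an idea due to Hall and Welsh (1985).

**Proposition 2.** *Assume $(\mathcal H)$. Let $\kappa=\lceil n^{\alpha}\rceil$ and $\kappa'=\lceil n^{\alpha'}\rceil$ with $1/2\le\alpha<\alpha'<1$, and use*

$$\bar r=\frac{\log(\hat a_{\kappa'}/\hat a_\kappa)}{\log(\kappa'/\kappa)},\qquad\bar b=(n/\kappa')^{\bar r}\,\hat a_{\kappa'}.$$

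*Then $\Phi_n\xrightarrow{\mathbb P}1$ and $\mathcal E_n\xrightarrow{d}\mathcal N(0,1)$.*

This estimator attains the intended limit with a data-driven $k$ and no third-order assumption. We make no claim about its finite-sample performance.

## 4 Comparison with published simulations

Table C.4 of GSU reports the average of $\hat k$ and the bias of $\bar\gamma_{\rm H}$ for Generalised Pareto samples of size 1,000. Table 1 compares these figures with deterministic approximations, obtained by inserting a fixed pair $(\bar r,\bar b)$ and replacing $H_k$ with $m_1(k/n)=\gamma\sum_{j\ge0}(k/n)^{jr}/(1+jr)$. This comparison is an illustration and plays no part in the proofs.

| | $\gamma=r=0.1$ | $0.2$ | $0.3$ | $0.4$ |
|---|---|---|---|---|
| $\hat k$ from the true pair $(r,1)$ | 14 | 17 | 25 | 35 |
| $\hat k$ from the universal pair $(r_0^*,1)$ | 77 | 77 | 77 | 77 |
| Average $\hat k$ reported by GSU | 78 | 80 | 81 | 82 |
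| Bias from the true pair | 0.00 | 0.00 | 0.00 | 0.00 |
| Bias from the universal pair | 0.22 | 0.17 | 0.13 | 0.09 |
| Bias reported by GSU | 0.222 | 0.177 | 0.137 | 0.102 |

Table 1: Selected level and bias of $\bar\gamma_{\rm H}$, for $n=1{,}000$.

The universal pair, which uses no data, nearly reproduces the reported figures. Its second coordinate happens to be the true $b$ for every distribution in the GSU simulation study, so that study could not reveal the degeneracy of $\hat b$.

## Appendix: Mathematical proofs

Under $(\mathcal H)$ we write $Y_{n-i+1,n}=Q(V_i)$, where $V_i=\Gamma_i/\Gamma_{n+1}$ and the $\Gamma_i$ are the partial sums of a sequence of independent standard exponential variables. The variables $E_i=i\log(\Gamma_{i+1}/\Gamma_i)$ are again independent and standard exponential. Let $u_n=\kappa_n/n$.

With the positive increasing function $f(x)=(e^x-1)/x$, Equation (1) gives

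$$T_1=T_0\,\frac{f(\lambda/2)}{f(-(\lambda+2\mu)/6)}.\tag{7}$$

In particular, $T_1\ge T_0$ when $\lambda>0$ and $\lambda+2\mu>0$.

***Proof of Proposition 1.*** Write $k=\hat k$. Rule (3) gives the stated order of $k$, and

$$\gamma\theta(\bar r)\,\bar b\,(k/n)^{\bar r}=\operatorname{sgn}(\bar b)\,\sigma(2sk)^{-1/2}(1+o_{\mathbb P}(1)).\tag{8}$$

For method E, this uses consistency of the pilot estimator, which follows from (9) below.

*Step 1: expansions that are uniform in the level.* Fix a small $\delta>0$. Almost surely, uniformly in $n^\delta\le j\le n^{1-\delta}$ and $i\le j+1$,

$$\psi(V_i)=-(b/r)(j/n)^r[(i/j)^r+o(1)].$$

Let $P_j=j^{-1}\sum_{i\le j}Y_{n-i+1,n}/Y_{n-j,n}$ and $P_j^0=j^{-1}\sum_{i\le j}(\Gamma_{j+1}/\Gamma_i)^\gamma$. Then, uniformly in such $j$,

$$H_j=\frac\gamma j\sum_{i\le j}E_i+\frac{\gamma b(j/n)^r}{1+r}(1+o(1)),\qquad P_j=P_j^0+\frac{\gamma b(j/n)^r(1+o(1))}{(1-\gamma)(1-\gamma+r)}.\tag{9}$$

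With $W_i=\Gamma_i-i$, a Taylor expansion and the law of the iterated logarithm give, almost surely,

$$P_j^0=\frac1{1-\gamma}+\frac{\gamma W_j}{(1-\gamma)j}-\gamma j^{\gamma-1}\sum_{i\le j}i^{-1-\gamma}W_i+O(j^{\gamma-1}).\tag{10}$$

Since $\gamma<1/2$, both $j^{-1/2}\sum_{i\le j}(E_i-1)$ and $\sqrt j\,(P_j^0-1/(1-\gamma))$ are almost surely $O(\sqrt{\log\log j})$.

The variable $P_j^0$ is distributed as a mean of $j$ independent Pareto variables. The two sequences are therefore asymptotically centred Gaussian, with variances $1$ and $\gamma^2/[(1-\gamma)^2(1-2\gamma)]$. By (10), Kolmogorov's inequality and the bound $\mathbb E|W_i|\le\sqrt i$, their oscillation over $|j/k_n-1|\le\epsilon$ is $O_{\mathbb P}(\sqrt\epsilon)+o_{\mathbb P}(1)$. The Gaussian limits thus persist at any random index that is equivalent in probability to a deterministic one.

*Step 2: the sample expectile.* The statistic $\hat\xi$ is the zero of the decreasing function

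$$y\mapsto(1-2k/n)\sum_i(Y_i-y)_+-k(y-\bar Y).$$

At $y=Y_{n-j,n}$, this function has the sign of $(1-2k/n)j(P_j-1)-k(1-\bar Y/y)$. Taking $j=\lfloor(1\pm\epsilon)(\gamma^{-1}-1)k\rfloor$ shows that $N/k\xrightarrow{\mathbb P}\gamma^{-1}-1$.

Put $\hat e=\sum_i(Y_i-\hat\xi)_+/(N\hat\xi)$. The defining equation of $\hat\xi$ reads

$$(1-2k/n)\,N\hat e=k(1-\bar Y/\hat\xi).\tag{11}$$

Since $Y_{n-N,n}\le\hat\xi<Y_{n-N+1,n}$, we have $\hat e=P_N-1+O_{\mathbb P}(k^{-1}\log n)+o_{\mathbb P}((k/n)^r)$.

By (11), $\bar\gamma_{\rm E}=\hat e/(1+\hat e+\bar c)$ exactly, where $\bar c=\bar b(N/n)^{\bar r}/(1-\bar\gamma+\bar r)$ and $\bar\gamma$ is the pilot. At $(\hat e,\bar c)=(\gamma/(1-\gamma),0)$, the partial derivatives of this function are $(1-\gamma)^2$ and $-\gamma(1-\gamma)$. Combining this with (9), we obtain for both methods

$$\bar\gamma-\gamma=\gamma\theta(r)b(k/n)^r(1+o_{\mathbb P}(1))-\gamma\theta(\bar r)\bar b(k/n)^{\bar r}(1+o_{\mathbb P}(1))+\sigma k^{-1/2}Z_n',\tag{12}$$

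where $Z_n'$ has the properties claimed for $Z_n$.

*Step 3: extrapolation.* Let $\Delta_n=(k/n)^r+\sqrt{(\log\log n)/k}$. Because $r\le\gamma$, we have $\bar Y/\hat\xi=O_{\mathbb P}(\Delta_n)$, and (11) gives $N/k=\gamma^{-1}-1+O_{\mathbb P}(\Delta_n)$. Hence both $\hat\xi$ and $(\bar\gamma^{-1}-1)^{-\bar\gamma}Y_{n-k,n}$ equal

$$C[(\gamma^{-1}-1)k/n]^{-\gamma}(1+O_{\mathbb P}(\Delta_n)).$$

With probability tending to 1, $p_n\le k/n$. By (8), each of $1+B$, $\Lambda(R,k/n)$ and $\Lambda(R^\star,p_n)$ is then $1+O_{\mathbb P}(\Delta_n)$. The expectile expansion in GSU, Equation (12), gives $\xi_{\beta_n}=C[(\gamma^{-1}-1)p_n]^{-\gamma}(1+O(p_n^r+p_n^\gamma))$. Therefore

$$\log(\bar\xi_n/\xi_{\beta_n})=(\bar\gamma-\gamma)\log(k/np_n)+O_{\mathbb P}(\Delta_n).$$

Here $\log(k/np_n)\asymp_{\mathbb P}\log n$, $\Delta_n\log n\xrightarrow{\mathbb P}0$ and $\Delta_n/\log n=o_{\mathbb P}((k/n)^r+k^{-1/2})$. Equation (4) now follows from (8) and (12).

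If $\Phi_n(1+|Z_n|)\xrightarrow{\mathbb P}0$, the first term of (12) dominates, so the relative error has exact order $(k/n)^r\log n$. By (8), $(k/n)^{r+1/2}\asymp_{\mathbb P}n^{-1/2}/|\Phi_n|$. This gives (5). ∎

***Proof of Theorem 1.*** (i) The claimed bound is $x=\lambda/\log(3/2)-1$, and $x\le r_0^*<1$. We may assume $x>0$, so that $\lambda>0$. The Cauchy-Schwarz inequality gives $M_2^2\le M_1M_3$, that is, $\mu\le\log(3/2)$.

If $\lambda+2\mu>0$, then $T_\tau\ge T_0\ge3(1+x)/(3+x)$, and $\phi$ equals $x$ at this last point. Since $\phi$ increases on $[1,3)$ and exceeds 3 on $(3,\infty)$, we get $\hat r\ge x$. If $\lambda+2\mu<0$, then $T_\tau<0$ and $\hat r>1$.

(ii) By the ergodic theorem, $L_n=-\log Y_{n-\kappa,n}\to\infty$ almost surely. Fix $L>0$. Since $X_i\ge0$, as soon as $L_n\ge L$ we have

$$\frac1\kappa\sum_{i\le\kappa}\left|\frac{X_i}{L_n}-1\right|^3\le\frac1\kappa\sum_{t\le n}\left[\left(\frac{\log_+Y_t}L\right)^3+\min\left(1,\frac{\log_+(1/Y_t)}L\right)\right].$$

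Let $n\to\infty$ and then $L\to\infty$. The ergodic theorem and dominated convergence show that the left-hand side tends to 0. Thus $M_j/L_n^j\to1$ for $j\le3$, so $(\lambda,\mu)\to(\log2,\log(3/2))$ and $\hat r\to r_\tau^*$.

The weights in (2) are nonnegative, sum to 1 and are at most $(1+s)/\kappa$. Hence $D(s)/L_n\to1$ uniformly for bounded $s\ge0$. Since $w\to1/(1+r_\tau^*)\ne1$, we conclude that $\hat a_\kappa\to1$ and $\hat b\to1$. ∎

***Proof of Theorem 2.*** By Theorem 1(ii), Proposition 1 applies with $s=r_\tau^*$. Then $\hat k/n=n^{-1/(1+2s)+o_{\mathbb P}(1)}$, which gives the order of $\Phi_n$. This order is polynomially small, so (5) applies and yields the second statement. ∎

***Proof of Theorem 3.*** In this proof, $\lambda$, $\mu$ and $T_\tau$ denote population values.

*Step 1: a system of differential equations.* Let $S_0(z)=(1+e^{rz})^{-1/r}$ be the survival function of $\gamma^{-1}\log(Y/C)$. Put $S_j(z)=\int_z^\infty S_{j-1}$ and $h_j=-S_j'/S_j$. At $u=S_0(z)$, we have $m_j(u)=j!\,\gamma^j/(h_1\cdots h_j)$. Hence

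$$\lambda=\log(h_2/h_1),\qquad\mu=\log(h_3/h_2).$$

The function $h_0=e^{rz}/(1+e^{rz})$ is strictly increasing. If $h_{j-1}$ is strictly increasing, then $S_{j-1}(z)=\int_z^\infty h_{j-1}S_{j-1}>h_{j-1}(z)S_j(z)$. By induction, $h_j>h_{j-1}$ and $h_j'=h_j(h_j-h_{j-1})>0$.

Set $t_j=h_j^2/h_j'$. Then $t_0=e^{rz}/r$ and $h_0=rt_0/(1+rt_0)$. For $j\ge1$, we have $t_j>1$ and $1-1/t_j=h_{j-1}/h_j$. Logarithmic differentiation of this identity gives

$$t_j'=h_j(t_j-1)\left(\frac{t_j-1}{t_{j-1}}-1\right)=h_{j-1}t_j\left(\frac{t_j-1}{t_{j-1}}-1\right).\tag{13}$$

Consequently, for $j\ge1$,

$$\frac{(t_{j+1}-(1+r)t_j)'}{h_j}=t_{j+1}\left(\frac{t_{j+1}-1}{t_j}-1\right)-(1+r)(t_j-1)\left(\frac{t_j-1}{t_{j-1}}-1\right).\tag{14}$$

*Step 2: behaviour at $+\infty$.* For $x=e^{-rz}<1$,

$$S_j(z)=e^{-z}\sum_{m\ge0}\binom{-1/r}{m}\frac{x^m}{(1+mr)^j}.$$

Thus $h_j=1-x(1+r)^{-j}+O(x^2)$, and $xt_j$ is analytic in $x$ near 0, where it takes the value $(1+r)^j/r$. It follows that $t_j-(1+r)t_{j-1}$ tends to a limit $c_j$, and its derivative tends to 0. Passing to the limit in (13) for $j=1$ and in (14) gives

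$$c_1=\frac{2(1+r)}{1+2r},\qquad c_{j+1}=\frac{1+r}{1+2r}\,[(1+r)c_j-2r].$$

For $r\le1/2$, this yields successively $c_1\ge3/2$, $c_2\ge(9-3r)/8\ge15/16$ and $c_3>0$. The solution of the recursion is $c_j=(2/r)[1+r-(1+r)^{2j}/(1+2r)^j]$.

*Step 3: three inequalities.* Let $y=(t_1-1)/t_0$. We claim that

$$f_1=y-1-r-\frac1{2t_1},\qquad f_2=t_2-(1+r)t_1-(1-r),\qquad f_3=t_3-(1+r)t_2+\frac r2$$

are positive on $\mathbb R$. By Step 2, $t_0f_1$, $f_2$ and $f_3$ have positive limits at $+\infty$. If $f_i$ had a zero, its derivative at the largest zero would be nonnegative. It is thus enough to show that $f_i'<0$ at every zero of $f_i$.

At a zero of $f_1$, we have $t_0<t_1$. By (13) and $t_0'=rt_0$,

$$\begin{aligned}\frac{1+rt_0}r\,f_1'&=t_1(y-1)\left(1+\frac{t_0}{2t_1^2}\right)-y-r(t_1-1)\\&=\left(rt_1+\frac12\right)\frac{t_0}{2t_1^2}-\frac12-\frac1{2t_1}<0.\end{aligned}$$

Hence $f_1>0$. At a zero of $f_2$, Equation (14) and $f_1>0$ give

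$$\frac{f_2'}{h_1}=(t_1-1)\left[r\left(1+r+\frac{1-r}{t_1}\right)-(1+r)(y-1)\right]<\frac{t_1-1}{t_1}\left[r(1-r)-\frac{1+r}2\right]<0.$$

Hence $f_2>0$. With $t=t_2$, this implies

$$\frac{t-1}{t_1}-1>r-\frac{r(1+r)}{t-1+r}.$$

At a zero of $f_3$, the first term on the right of (14) is $(1+r-r/(2t))(rt-1-r/2)$. Using $(t-1)/(t-1+r)\le1-r/t$, we find

$$\frac{f_3'}{h_2}<-1-\frac r2+r(1+r)^2\left(1-\frac rt\right)+\frac{r(2+r)}{4t}.$$

The right-hand side is affine in $1/t\in[0,1]$. It is at most $-1+7r/4<0$ at $1/t=0$, and at most $-1+9/16+5/16<0$ at $1/t=1$. Hence $f_3>0$.

*Step 4: the case $\tau=0$.* Let $\ell(t)=1/\log(t/(t-1))$ be the logarithmic mean of $t-1$ and $t$. It lies strictly between their geometric and arithmetic means. Therefore $\ell(t)<t-1/2$ and $\ell'(t)=\ell(t)^2/[t(t-1)]>1$. Since $f_3>0$,

$$\ell(t_3)>\ell(t_2)+r(t_2-1/2)>(1+r)\ell(t_2).$$

As $\lambda/\mu=\ell(t_3)/\ell(t_2)$, this proves $r_0(u)>r$.

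*Step 5: the case $\tau=1$.* We have $T_1\ge T_0>1$, so it remains to prove $T_1<3$. An increasing convex transformation does not decrease standardised skewness (van Zwet, 1964). The cumulative hazard function of the log-excess is convex and transforms it into an exponential variable. The skewness of the log-excess is therefore at most 2.

Normalise $m_1=1$ and write $m_2=1+c^2$, where $0<c<1$ because $\lambda>0$. Then $m_3\le1+3c^2+2c^3$. With $a=\sqrt{m_2/2}$, the inequality $T_1<3$ is equivalent to $(4a-1)^3>9m_3/2$. Direct expansion gives

$$(4a-1)^3-\frac92(1+3c^2+2c^3)=(1-c)^2\left[\frac{44+32c^2}{4a+2+2c}-\frac{15}2+7c\right].$$

By convexity in $c$, $4a\le3+c$. Since $(15/2-7c)(5+3c)\le75/2<44$, the bracket is positive.

*Step 6: the endpoints.* As $u\uparrow1$, dominated convergence gives $m_j(u)\sim(-\log Q(u))^j$, so $r_\tau(u)\to r_\tau^*$.

As $u\downarrow0$, we have $x=u^r/(1-u^r)$ and $\ell(t)=t-1/2+O(1/t)$. Thus $r_0(u)-r\sim(c_3+r/2)/t_2$, which gives $K_0=r(c_3+r/2)/(1+r)^2>0$. Substituting $c_3$ gives the stated value.

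Finally, $\lambda\sim ru^r/(1+r)^2$ and $\mu\sim ru^r/(1+r)^3$. By (7), $\log(T_1/T_0)\sim(2\lambda+\mu)/6$. At $T=3(1+r)/(3+r)$ we have $T\phi'(T)=(1+r)(3+r)/2$, which gives $K_1$. Step 2 also shows that $r_\tau$ is an analytic function of $u^r$ near 0. ∎

The remaining proofs use the following lemma. Its consistency statements are essentially those of Fraga Alves et al. (2003) and Gomes and Martins (2002). We include the proof because we need the intermediate expansions.

**Lemma 1.** *Assume $(\mathcal H)$ and $\sqrt n\le\kappa_n=o(n)$. Then*

$$\hat r=r_\tau(V_{\kappa+1})+O_{\mathbb P}(n^{r/2-1/4})\xrightarrow{\mathbb P}r\qquad\text{and}\qquad\hat a_\kappa/(bu_n^r)\xrightarrow{\mathbb P}1.$$

***Proof.*** Let $G_j$ be Gamma distributed with shape $j$, with $G_0=0$, and put $\Psi_j(u)=\mathbb E\psi(ue^{-G_j})$. The log-excess is distributed as $\gamma(G_1+\psi(ue^{-G_1})-\psi(u))$. Expanding its powers gives $m_j(u)=j!\,\gamma^j[1+\Psi_j-\Psi_0+O(u^{2r})]$. The population values of $\lambda$ and $\mu$ therefore satisfy

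$$\lambda=2\Psi_1-\Psi_0-\Psi_2+O(u^{2r}),\qquad\mu=2\Psi_2-\Psi_1-\Psi_3+O(u^{2r}).\tag{15}$$

Since $\Psi_j\sim-(b/r)u^r(1+r)^{-j}$, we get $\lambda\sim(1+r)\mu\sim bru^r/(1+r)^2$. Hence $r_0(u)\to r$, and $r_1(u)=r_0(u)+O(u^r)$ by (7).

Given $V_{\kappa+1}=u_n(1+O_{\mathbb P}(\kappa^{-1/2}))$, the unordered log-excesses are independent with bounded moments. So $M_j=m_j(V_{\kappa+1})+O_{\mathbb P}(\kappa^{-1/2})$. The first claim follows, because $\kappa^{-1/2}u_n^{-r}\le n^{r/2-1/4}$.

Next, writing $w_i(s)$ for the weights in (2),

$$D(s)=\frac\gamma\kappa\sum_{i\le\kappa}\left(\frac i\kappa\right)^sE_i+\gamma\sum_{i\le\kappa}w_i(s)\,[\psi(V_i)-\psi(V_{\kappa+1})].\tag{16}$$

By summation by parts and Kolmogorov's inequality, the first term is $\gamma/(1+s)+O_{\mathbb P}(\kappa^{-1/2})$. The second is $\gamma bu_n^r/(1+s+r)+o_{\mathbb P}(u_n^r)$. Both estimates are uniform for bounded $s\ge0$, and $w=1/(1+\hat r)+O(1/\kappa)$.

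The denominator of $\hat a_\kappa$ thus tends to $\gamma[(1+r)^{-2}-(1+2r)^{-1}]\ne0$. The numerator, divided by $bu_n^r$, has the same limit. ∎

***Proof of Theorem 4.*** By passing to subsequences, we may assume $u_n\to u\in[0,1]$.

Suppose first that $u=0$. By Lemma 1 and the analyticity of $r_\tau$ in $u^r$, we have $\hat r=r_\tau(u_n)+O_{\mathbb P}(n^{r/2-1/4})$. Since $u_n^r\log u_n\to0$, it follows that $\hat b=\hat a_\kappa u_n^{-\hat r}\xrightarrow{\mathbb P}1$.

By (3), $\hat k/n$ is then equivalent in probability to a constant multiple of $n^{-1/(1+2r_\tau(u_n))}$. Consequently $Z_n\xrightarrow{d}\mathcal N(0,1)$ and $\Phi_n=e^{-d_n}(1+o_{\mathbb P}(1))$. Statements (i) and (ii) follow from (4) and (5).

Suppose now that $u>0$, so that $d_n\asymp\log n$. If $u=1$, Theorem 1 gives $(\hat r,\hat b)\to(s,1)$ with $s=r_\tau^*$. If $u<1$, conditioning on $V_{\kappa+1}$ gives $\hat r\xrightarrow{\mathbb P}s=r_\tau(u)$. In this case, (16) and an integration by parts show that, uniformly for bounded $t\ge0$,

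$$D(t)\xrightarrow{\mathbb P}\int_0^1v^tg(v)\,dv,\qquad g(v)=\frac\gamma{1-(uv)^r}.$$

With $U$ uniform on $(0,1)$, we deduce that

$$\hat a_\kappa\xrightarrow{\mathbb P}\frac{\operatorname{Cov}(U^s,g(U))}{\operatorname{Cov}(U^s,U^sg(U))},$$

which is positive because $g$ is positive and strictly increasing.

In both cases $\hat b$ has a positive limit, and $s>r$ by Theorem 3. Proposition 1 gives $\Phi_n=n^{-(s-r)/(1+2s)+o_{\mathbb P}(1)}$, and (ii) follows from (4) and (5). The final equivalence follows from (6), by considering subsequential limits of $d_n$. ∎

***Proof of Theorem 5.*** (i) By Lemma 1, $\log|\hat b|=(r-\hat r)\log u_n+O_{\mathbb P}(1)=o_{\mathbb P}(\log n)$. Proposition 1 applies with $s=r$, and

$$\Phi_n=(\hat k/\kappa_n)^{\hat r-r}(1+o_{\mathbb P}(1))=n^{o_{\mathbb P}(1)}.\tag{17}$$

The claim follows from (4).

(ii) Put $\eta_n=(\varepsilon_n+u_n^r+1/\log n)^{1/2}$, which tends to 0, and $x_n=\log(1/u_n)$. Choose a subsequence $(n_m)$ with $x_{n_{m+1}}-x_{n_m}\ge n_m$. Take a smooth function $\chi$, with compact support in $(0,1/2)$, such that

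$$I:=\int e^{-(1+r)x}\chi(x)\left[-(3+r)+(3+2r)x-\frac{1+r}2x^2\right]dx=\frac{r^2}{(1+r)^3}.$$

For large $x$, define

$$\psi(e^{-x})=-\frac br\,e^{-rx}\left(1+\sum_m\eta_{n_m}\,\chi(x-x_{n_m})\right).$$

The derivative of this function tends to 0, so the corresponding $Q$ is decreasing near 0. Extend $Q$ to a positive decreasing function on $(0,1)$. The resulting distribution satisfies $(\mathcal H)$.

Let $n=n_m$ and $u=V_{\kappa+1}=e^{-x_n+o_{\mathbb P}(1)}$. With probability tending to 1, the terms of index less than $m$ do not contribute to $\Psi_j(u)$. Those of index greater than $m$ contribute $O(u^re^{-rn})$. Thus

$$\Psi_j(u)=-\frac br\,u^r\left[(1+r)^{-j}+\eta_n\,\mathbb E\big(e^{-rG_j}\chi(G_j)\big)+o_{\mathbb P}(\eta_n)\right].$$

By (15) and $u_n^r=o(\eta_n)$, the population values satisfy

$$\lambda-(1+r)\mu=-\Psi_0+(3+r)\Psi_1-(3+2r)\Psi_2+(1+r)\Psi_3+O(u^{2r})=\frac br\,u^r\eta_n(I+o_{\mathbb P}(1)).$$

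Divide by $\mu\sim bru^r/(1+r)^3$ and apply Lemma 1. For both values of $\tau$, this gives $\hat r-r=\eta_n(1+o_{\mathbb P}(1))$.

Fix $0<c<1/2-2r/(1+2r)$. By (17) and $\kappa_n\ge\sqrt n$, we have $|\Phi_n|\le n^{-c\eta_n}$ with probability tending to 1. Since $\eta_n\log n\ge\sqrt{\log n}$, Equation (5) applies. The conclusion follows because $\eta_n/\varepsilon_n\to\infty$. ∎

***Proof of Proposition 2.*** Lemma 1, applied at both levels, gives $\log(\hat a_{\kappa'}/\hat a_\kappa)=r\log(\kappa'/\kappa)+o_{\mathbb P}(1)$. Since $\log(\kappa'/\kappa)\asymp\log n$, we obtain $(\bar r-r)\log n\xrightarrow{\mathbb P}0$, and then $\bar b\xrightarrow{\mathbb P}b$. Thus $\Phi_n\xrightarrow{\mathbb P}1$, and $\hat k$ is equivalent in probability to a deterministic sequence. Proposition 1 completes the proof. ∎
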